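# CONCENTRATION OF GAUSSIAN MIXTURES BY A CLIPPING IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A soft-thresholding in a tight frame concentrates each class of a sparse Gaussian mixture model, with a small displacement of its mean. This theorem of Zarka, Guth and Mallat rests on the risk analysis of Donoho and Johnstone. We give a short, self-contained proof which does not need that analysis. A one-line identity writes the thresholded signal as the sum of its centroid, the thresholded noise, and a remainder that is small for every realization of the noise. Two elementary integrals then give the theorem, with explicit constants and for every tight frame. A further short argument removes the factor 2 and the logarithm of the dimension from the covariance bound.

## 1 INTRODUCTION

A linear classifier performs well when each class is concentrated relative to the distances between class means. *Tight Frame Contractions in Deep Networks* (Anonymous, 2020), published in revised form by Zarka et al. (2021), shows how one network layer can produce this concentration. Its main result is Theorem 2.2 in both versions, which we call the concentration theorem. Each class is a Gaussian mixture in $\mathbb R^d$ whose centroids are sparse in an orthogonal basis. After a soft-thresholding, a within-class variance proportional to $d$ is replaced by a term of order at most $\log d$, and class means move by a controlled amount.

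Both versions base this theorem on the estimation results of Donoho & Johnstone (1994), which come from studying the mean squared error of a thresholding as a function of the signal. A second classical approach is deterministic (Donoho, 1995; Hong & Birget, 2001). It bounds the error when the noise stays below the threshold, so large noise values must be treated separately before taking an expectation.

Both difficulties disappear if the thresholded noise is subtracted from the error. What remains is a difference of two values of a clipping function, which is bounded and contracting. This difference is controlled whatever the noise may be. The thresholded noise is centered and does not depend on the signal, so the Gaussian distribution is integrated only once, at zero signal.

Two results are presented:

- A proof of the full concentration theorem that uses no oracle inequality, no derivative of a risk and no exceptional event. It invokes no earlier result on thresholding and applies to all tight frames.
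- A sharper covariance bound, which has the optimal leading constant and does not depend on the dimension. For class means, we find the exact power of $\log d$.

Section 2 gives the identity, states the theorem and compares the argument with earlier ones. Section 3 gives the sharper bounds. The whole proof of the concentration theorem consists of identity (1) and Appendix A.

## 2 CONCENTRATION WITH SOFT-THRESHOLDING

### 2.1 Thresholding and Clipping

Let $F\in\mathbb R^{p\times d}$ be a tight frame with rows $f_m$, which means that $F^TF=\mathrm{Id}$. Then $F$ preserves norms, $F^T$ does not increase them, and $\|f_m\|\le1$. We study

$$\Phi(x)=F^T\rho(Fx)\quad\text{with}\quad\rho(t)=\mathrm{sign}(t)\max(|t|-\lambda,0),$$

where scalar functions act on each coordinate. For a random vector $y$, we write $\mathrm{Var}(y)=\mathbb E\|y-\mathbb Ey\|^2$, which is the trace of its covariance.

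**Clipping identity.** The part removed by the thresholding is the clipping

$$\kappa(t)=t-\rho(t)=\max(-\lambda,\min(t,\lambda)).$$

It is a contraction with values in $[-\lambda,\lambda]$. For all real $a$ and $z$ we therefore have

$$\boxed{\ \rho(a+z)=a+\rho(z)+e,\qquad e=\kappa(z)-\kappa(a+z),\qquad |e|\le\min(|a|,2\lambda).\ }\tag{1}$$

Here $a$ will be a coefficient of a centroid and $z$ a coefficient of the noise. The term $\rho(z)$ does not involve $a$, and it is small when the threshold is high. The bound on $e$ does not involve $z$, and its squares have a small sum when the centroid is sparse.

### 2.2 Mixtures with Sparse Centroids

**Mixture model.** There are $C$ equiprobable classes. The class $x_c$ has distribution

$$\sum_k\pi_{c,k}\,\mathcal N(\mu_{c,k},\sigma^2\mathrm{Id}).\tag{2}$$

Equivalently, $x_c=u+w$, where $u=\mu_{c,k}$ with probability $\pi_{c,k}$, and $w\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of $u$.

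The means of $x_c$ and $\Phi(x_c)$ are written $\mu_c$ and $\overline\mu_c$. Their covariances, averaged over $c$, are $\Sigma_W$ and $\overline\Sigma_W$. The dispersion of centroids within classes is

$$\mathrm{Tr}(\Sigma_M)=C^{-1}\sum_{c,k}\pi_{c,k}\|\mu_c-\mu_{c,k}\|^2,$$

which is the average of $\mathrm{Var}(u)$ over $c$.

Let $a^{(r)}$ be the coordinate of a vector $a$ having the $r$-th largest amplitude. The sparsity hypothesis is that, for some $A>0$ and $s>1/2$,

$$|(F\mu_{c,k})^{(r)}|\le A\,r^{-s}\quad\text{for all }c,k,r.\tag{3}$$

All bounds are expressed with the constant $K=\frac{2s}{2s-1}A^{1/s}$. The next theorem is proved in Appendix A.

**Theorem 2.1.** *Let $d\ge2$ and $\sigma>0$. The model (2) satisfies*

$$\mathrm{Tr}(\Sigma_W)=\mathrm{Tr}(\Sigma_M)+\sigma^2d.\tag{4}$$

*If $F$ is a tight frame satisfying (3) and $\lambda=\sigma\sqrt{2\log d}$, then*

$$\mathrm{Tr}(\overline\Sigma_W)\le2\,\mathrm{Tr}(\Sigma_M)+2\sigma^2+2K(2\lambda)^{2-1/s},\tag{5}$$

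*and for every class $c$,*

$$\|\mu_c-\overline\mu_c\|^2\le K(2\lambda)^{2-1/s}.\tag{6}$$

**Relation to the original statement.** The concentration theorem assumes $p=d\ge4$ and a two-sided version of (3), so our hypotheses are weaker. To recover its conclusions, observe that

$$(2\lambda)^{2-1/s}=\sigma^{2-1/s}(8\log d)^{1-1/(2s)}\le8\,\sigma^{2-1/s}\log d.$$

On any range $0<\sigma\le\sigma_0$ we also have $\sigma^2\le\sigma_0^{1/s}\sigma^{2-1/s}$. Hence

$$\mathrm{Tr}(\overline\Sigma_W)\le2\,\mathrm{Tr}(\Sigma_M)+O(\sigma^{2-1/s}\log d),\qquad\|\mu_c-\overline\mu_c\|^2=O(\sigma^{2-1/s}\log d),$$

with constants that depend only on $A$, $s$ and $\sigma_0$. These are the bounds of Zarka et al. (2021), who specify uniformity as $d\to\infty$ and $\sigma\to0$. The earlier version has $\sigma^{1-2/s}$ in place of $\sigma^{2-1/s}$. It follows too, since $\sigma^{2-1/s}\le\sigma_0^{1+1/s}\sigma^{1-2/s}$.

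Neither version can hold uniformly as $\sigma\to\infty$. Fix $d$ and the centroids, and take $F=\mathrm{Id}$. Then $\|\Phi(u+w)-\rho(w)\|\le\|u\|$ remains bounded, whereas $\mathrm{Var}(\rho(w))$ is a fixed positive multiple of $\sigma^2$ by scaling. Thus $\mathrm{Tr}(\overline\Sigma_W)$ grows like $\sigma^2$. The bounds (5) and (6) hold for every $\sigma$.

**Comparison with earlier proofs.** For $a\in\mathbb R^d$ and $z\sim\mathcal N(0,\sigma^2\mathrm{Id})$, the oracle inequality of Donoho & Johnstone (1994) at the same threshold is

$$\mathbb E\|\rho(a+z)-a\|^2\le(2\log d+1)\Big(\sigma^2+\sum_m\min(a_m^2,\sigma^2)\Big).$$

Its standard proof (see Mallat, 2008, Chapter 11) studies the scalar risk $R(a)=\mathbb E(\rho(a+z)-a)^2$. It splits $R$ into three Gaussian integrals, differentiates them to get $0\le R'(a)\le2a$ for $a\ge0$, and computes the limit at infinity. This gives $R(a)\le\min(R(0)+a^2,\sigma^2+\lambda^2)$. To reach the concentration theorem from there, one must still bound $R(0)$, sum over the sorted coefficients, and pass from one Gaussian to a mixture. Appendix A contains only these last three steps. Identity (1) replaces the whole study of $R$.

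The deterministic approach relies on $|\rho(a+z)-a|\le\min(|a|,2\lambda)$ for $|z|\le\lambda$. This is verified case by case in Hong & Birget (2001, Lemma 3.6) and Liang & Ma (2026, Lemma E.1). It is the closest precedent to (1), from which it follows when $\rho(z)=0$. By itself it gives no bound on a mean or a covariance, because at this threshold some coordinate exceeds $\lambda$ with a probability of order $(\log d)^{-1/2}$. Keeping the term $\rho(z)$ eliminates both the cases and the exceptional event.

The ingredients are classical. The relation $\rho+\kappa=\mathrm{Id}$ is an instance of the decomposition of Moreau (1965), and the two integrals of Appendix A are standard in thresholding estimation. An oracle inequality for tight frames, with $\log d$ rather than $\log p$, is proved by Göbel et al. (2014, Theorem 3), who attribute it to Candès. The contribution here is to use (1) so that no analysis of the risk is needed.

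## 3 CONCENTRATION BOUNDS WITHOUT DIMENSION

The bound (5) counts the whole remainder $e$ as variance, although part of it only shifts the centroids. Conditioning on the centroid separates the two effects. Appendix B does this and obtains the following improvement, which is not needed for Theorem 2.1.

**Theorem 3.1.** *Under the hypotheses of Theorem 2.1,*

$$\mathrm{Tr}(\overline\Sigma_W)\le\mathrm{Tr}(\Sigma_M)+2\sigma^2+2K\sigma^{2-1/s}.\tag{7}$$

The added variance is thus bounded independently of $d$ and $p$. The coefficient of $\mathrm{Tr}(\Sigma_M)$ cannot be lowered, because $\mathrm{Tr}(\overline\Sigma_W)\to\mathrm{Tr}(\Sigma_M)$ when $\sigma\to0$ with the frame and centroids fixed.

The displacement of means does depend on the dimension. The next example, verified in Appendix C, shows that the order $\sigma^{2-1/s}(\log d)^{1-1/(2s)}$ of (6) is attained.

**Proposition 3.2.** *Let $d\ge2$, $F=\mathrm{Id}$ and $\lambda=\sigma\sqrt{2\log d}$. Suppose that the class $c$ has the single centroid $\mu_c=(m^{-s})_{m\le d}$. If $d^{-s}\le\lambda\le1$, then*

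$$\|\mu_c-\overline\mu_c\|^2\ge\tfrac18\,\lambda^{2-1/s}.$$

## 4 CONCLUSION

A soft-thresholding differs from the identity by a bounded contraction. Together with its oddness and one Gaussian integral, this explains why it concentrates sparse mixtures and nearly preserves their means. The logarithm of the dimension is needed only in the bound on means.

Like the original theorem, these results control traces of covariances. A Fisher ratio also depends on the orientation of the covariance relative to the class means, and they do not prove that this ratio increases.

## A PROOF OF THEOREM 2.1

Fix a class and write $x_c=u+w$ as in Section 2.2, so that $\mathbb Eu=\mu_c$. Independence gives $\mathrm{Var}(x_c)=\mathrm{Var}(u)+\sigma^2d$, and averaging over $c$ proves (4).

Set $a=Fu$ and $z=Fw$. Applying (1) to each coordinate and multiplying by $F^T$ gives

$$\Phi(x_c)-\mu_c=(u-\mu_c)+F^T\rho(z)+F^Te,\qquad|e_m|\le\min(|a_m|,2\lambda).\tag{8}$$

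**Remainder.** For any $t>0$, use (3) and bound a nonincreasing sum by its integral, which is computed by splitting at $r=(A/t)^{1/s}$:

$$\sum_m\min(a_m^2,t^2)\le\int_0^\infty\min(A^2r^{-2s},t^2)\,dr=K\,t^{2-1/s}.\tag{9}$$

Hence $\|e\|^2\le K(2\lambda)^{2-1/s}$ for every realization.

**Noise.** If $f_m\ne0$, then $z_m$ is a centered Gaussian of variance at most $\sigma^2$. Its density therefore satisfies $g(t+\lambda)\le e^{-\lambda^2/(2\sigma^2)}g(t)=g(t)/d$ for $t\ge0$, so

$$\mathbb E\rho(z_m)^2=2\int_0^\infty t^2g(t+\lambda)\,dt\le\frac{\mathbb Ez_m^2}{d},\qquad\text{and thus}\qquad\mathbb E\|\rho(z)\|^2\le\frac{\mathbb E\|Fw\|^2}{d}=\sigma^2.\tag{10}$$

**Mean and covariance.** The first two terms on the right of (8) are independent. They are both centered, since $\rho$ is odd and $z$ is symmetric. Hence $\overline\mu_c-\mu_c=F^T\mathbb Ee$, which proves (6). Moreover,

$$\begin{aligned}\mathrm{Var}(\Phi(x_c))\le\mathbb E\|\Phi(x_c)-\mu_c\|^2&\le2\,\mathbb E\|(u-\mu_c)+F^T\rho(z)\|^2+2\,\mathbb E\|e\|^2\\&\le2\,\mathrm{Var}(u)+2\sigma^2+2K(2\lambda)^{2-1/s}.\end{aligned}$$

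Averaging over $c$ proves (5). ∎

## B PROOF OF THEOREM 3.1

We keep the notation of Appendix A. A contraction does not increase variance, because $\mathrm{Var}(y)=\frac12\mathbb E\|y-y'\|^2$ for an independent copy $y'$ of $y$.

Since $\Phi$ is a contraction, so is $h(v)=\mathbb E\,\Phi(v+w)$. The law of total variance and $\|F^T\|\le1$ give

$$\mathrm{Var}(\Phi(x_c))=\mathrm{Var}(h(u))+\mathbb E\,\mathrm{Var}(\Phi(x_c)\mid u)\le\mathrm{Var}(u)+\mathbb E\sum_mV_m,$$

where $V_m=\mathrm{Var}(\rho(a_m+z_m)\mid u)$.

Since $\rho$ is a contraction, $V_m\le\mathrm{Var}(z_m)\le\sigma^2$. For the same reason $|\rho(a_m+z_m)|\le|a_m|+|\rho(z_m)|$, so $V_m\le2a_m^2+2\,\mathbb E\rho(z_m)^2$. Together these bounds give

$$V_m\le2\min(a_m^2,\sigma^2)+2\,\mathbb E\rho(z_m)^2.$$

By (9) with $t=\sigma$ and by (10), $\sum_mV_m\le2K\sigma^{2-1/s}+2\sigma^2$. Averaging over $c$ proves (7). ∎

## C PROOF OF PROPOSITION 3.2

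The $m$-th coordinate of $\mu_c-\overline\mu_c$ is $\mathbb E\,\kappa(m^{-s}+w_m)$. If $m^{-s}\ge\lambda$, then $\kappa(m^{-s}+w_m)\ge\lambda-\max(-w_m,0)$. This coordinate is therefore at least $\lambda-\sigma/\sqrt{2\pi}$, which exceeds $\lambda/2$ because $\lambda\ge\sigma$.

Since $1\le\lambda^{-1/s}\le d$, the number of such coordinates is $\lfloor\lambda^{-1/s}\rfloor\ge\lambda^{-1/s}/2$. Summing their squares gives $\|\mu_c-\overline\mu_c\|^2\ge\lambda^{2-1/s}/8$. ∎
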